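# Generic loss of memory in the continuous-time limit of the eternal dynamic cavity method for SIS dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eternal dynamic cavity method of Crotti, Barthel, and Braunstein compresses edge messages to bond dimension $d$ by maximizing a fidelity per time step. It approaches continuous time through a small time step $\delta$. We determine the limit $\delta\to0$ of this truncation at fixed $d$ for SIS dynamics. We assume that the incoming messages have a continuous-time limit, that a leading eigenvalue is nondegenerate, and that an explicit memory kernel has order at least $d-1$. The optimal tensor then spends $d-1$ bond states on a best $L^2$ approximation of that kernel and becomes a renewal message. On regular trees, where the order condition is generic, its trajectory probabilities miss those of the endemic steady state by at least a constant independent of $d$. In contrast, suitable matrix products achieve any prescribed accuracy for all small $\delta$. For every $d\ge4$, we also construct a star graph on which all assumptions hold. There, for small $\delta$, the method gives the infection probability $0.4672$ instead of $0.4643$, although bond dimension four suffices for the correct value.

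## I. Introduction

In the susceptible-infectious-susceptible (SIS) model, each vertex of a graph is susceptible ($x_i=0\equiv S$) or infectious ($x_i=1\equiv I$). Infectious vertices recover at rate $\rho>0$, and a susceptible vertex is infected at rate
$$
h_i=\alpha+\sum_{k\in\partial i}\lambda_{ik}x_k ,\tag{1}
$$
with $\alpha\ge0$ and $\lambda_{ik}>0$. The trajectory of a single edge is not Markovian, because its past carries information about the surrounding vertices. The dynamic cavity method stores this memory in edge messages, which can be compressed as matrix products [2–4].

The eternal dynamic cavity (EDC) method [1] treats the steady state directly, with one tensor per message. After each belief-propagation update, it restores the bond dimension $d$ by maximizing the fidelity per time step [5]. For continuous-time SIS dynamics, Ref. [1] uses a small time step $\delta$ and reports agreement with Gillespie simulations at $d=6$, without additional cost. It leaves the limit $\delta\to0$ of the equations open.

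There are reasons for caution. The fidelity uses the 2-norm, which is not the natural norm for probabilities [6,7]. The closest precedents concern quantum influence functionals. Sonner, Lerose, and Abanin [8] observed that singular values can vanish with the time step while carrying finite temporal correlations. Park, Ng, Reichman, and Chan [9] showed that the standard matrix product has no useful continuous-time limit and introduced a replacement. We know of no earlier determination of the optimal fixed-$d$ tensor in such a limit, and of no lower bound on its error that is uniform in $d$.

In this work, we obtain both for SIS dynamics, under the regularity and nondegeneracy conditions of Sec. III. The limiting truncation is an $\mathcal H_2$ model-reduction problem [10,11], and its solution forgets the past whenever the vertex visits one of its two states. Under these conditions, increasing $d$ after taking $\delta\to0$ does not make the truncation exact. The proofs are in the appendices.

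## II. Edge messages and truncations

With time step $\delta$, the transition rule is
$$
w(S|x_i,\boldsymbol x_{\partial i})=\rho\delta\,x_i+(1-x_i)(1-\alpha\delta)\prod_{k\in\partial i}(1-\lambda_{ik}\delta\,x_k).
$$
A message $i\to j$ is an infinite product of $d\times d$ matrices $A(x^t,u^t)$, where $x$ is the state of $i$ and $u$ that of $j$. The entries lie in $\mathbb F=\mathbb R$ or $\mathbb C$.

Let $A_k$, $k\in\partial i\setminus j$, be the incoming tensors. Put $\lambda=\lambda_{ij}$, $q=1-\lambda\delta$, and
$$
P_x=\bigotimes_k\sum_{x'}A_k(x',x),\qquad Q=(1-\alpha\delta)\bigotimes_k\sum_{x'}(1-\lambda_{ik}\delta x')A_k(x',0).
$$
The exact belief-propagation update is represented by
$$
\tilde A(0,u)=\begin{pmatrix}q^uQ&P_0-q^uQ\\0&0\end{pmatrix},\qquad
\tilde A(1,u)=\begin{pmatrix}0&0\\ \rho\delta P_1&(1-\rho\delta)P_1\end{pmatrix}.\tag{2}
$$
The *EDC truncation* replaces $\tilde A$ by a tensor of bond dimension $d$ that maximizes
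$$
F(A)=\frac{\mu(A)}{\sqrt{\nu(A)\,\nu(\tilde A)}}.\tag{3}
$$
Here $\nu(A)>0$ is the spectral radius of $\sum_{x,u}A(x,u)\otimes\overline{A(x,u)}$, and $\mu(A)$ is the largest modulus of an eigenvalue in $\mathbb F$ of $\sum_{x,u}\tilde A(x,u)\otimes\overline{A(x,u)}$. This is the fidelity per time step of Ref. [1] whenever the dominant eigenvalues are nondegenerate, as assumed there. An *EDC fixed point* is a tensor that maximizes the fidelity with its own update.

The belief on the edge is built from $E(x,u)=A_{i\to j}(x,u)\otimes A_{j\to i}(u,x)$. Normalize $\sum_{x,u}E(x,u)$ to have dominant eigenvalue one. The belief of a finite trajectory is then the product of its matrices $E$, taken between the dual left and right dominant eigenvectors.

## III. Continuous-time messages and the excursion kernel

We call tensors $A^\delta$ of fixed bond dimension a *continuous family* if, after a rescaling and a change of basis,
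$$
A^\delta(x,u)=\Pi_x+\delta L_{x,u}+o(\delta)\tag{4}
$$
with complementary projectors $\Pi_0,\Pi_1$. We write $L_u=\sum_xL_{x,u}$. Exact messages of finite trees have this form, with $L_u$ the generator of the subtree when its parent is held in state $u$. We do not require positivity. If $\Pi_v$ has rank one, we speak of a *renewal message*: a single bond state is available during a stay in $v$.

For continuous incoming families, define
$$
\begin{aligned}
K_S&=\sum_k\big(L_0^{(k)}-\lambda_{ik}\Pi_1^{(k)}\big)-\alpha-\tfrac\lambda2,\qquad K_I=\sum_kL_1^{(k)}-\rho,\\
R&=\alpha+\tfrac\lambda2+\sum_k\lambda_{ik}\Pi_1^{(k)},
\end{aligned}\tag{5}
$$
where the superscript indicates the tensor factor. We use the following nondegeneracy condition.

**(G)** Exactly one eigenvalue $\kappa$ of $K_S\oplus K_I$, counted with multiplicity, has maximal real part.

Let $v\in\{S,I\}$ label the block containing $\kappa$, and let $e$ be the other state. Let $\ell,r$ be the corresponding left and right eigenvectors, with $\ell r=1$. The *excursion kernel* $f=(f_1,f_2)$ is
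$$
f_1(\tau)=\begin{cases}\rho\,\ell\, \mathrm e^{\tau(K_S-\kappa)}R\,r,&v=I,\\ \rho\,\ell R\,\mathrm e^{\tau(K_I-\kappa)}r,&v=S,\end{cases}
\qquad f_2(\tau)=\frac{\rho\lambda}2\,\ell\,\mathrm e^{\tau(K_e-\kappa)}r.\tag{6}
$$

The motivation is as follows. A jump has weight $O(\delta^2)$ in the squared 2-norm, but only $O(1/\delta)$ possible positions per unit time. The norm is therefore dominated by trajectories that stay in $v$ while $u$ flips at random. The first correction comes from isolated excursions to $e$, and $\delta^2f(\tau)$ gives the amplitudes of an excursion of duration $\tau$.

The *order* of a function $\varphi:(0,\infty)\to\mathbb F^2$ is the least order of a monic linear differential equation with constant coefficients that both components solve. Let $\mathcal R_n$ consist of the square-integrable functions of order at most $n$, and put
$$
\mathcal E_n=\inf_{\varphi\in\mathcal R_n}\|f-\varphi\|_{L^2}^2 .
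$$
Using a companion matrix, any $\varphi\in\mathcal R_n$ can be written as
$$
\varphi_j(\tau)=b\,\mathrm e^{\tau K}c_j\quad(v=I),\qquad \varphi_j(\tau)=b_j\,\mathrm e^{\tau K}c\quad(v=S).\tag{7}
$$
Here $K$ has size $\operatorname{ord}\varphi$ and its eigenvalues have negative real part.

## IV. Results

We first identify the limit of one EDC step.

**Theorem 1.** *Let $d\ge2$. Suppose that the incoming tensors are continuous families, that (G) holds, and that $\operatorname{ord}f\ge d-1$. Then*
$$
\max_AF(A)^2=1-\delta^3\mathcal E_{d-1}+o(\delta^3).\tag{8}
$$
*Every sequence of maximizers with $\delta\to0$ has a subsequence that is a continuous family with $\Pi_v=\operatorname{diag}(1,0,\dots,0)$ and*
$$
\begin{aligned}
L_u&=\kappa+\begin{pmatrix}0&b\\ c_1+(2u-1)c_2&K+\lambda(\frac12-u)\end{pmatrix}&&(v=I),\\
L_u&=\kappa+\begin{pmatrix}\lambda(\frac12-u)&b_1+(2u-1)b_2\\ c&K\end{pmatrix}&&(v=S).
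\end{aligned}\tag{9}
$$
*The entries represent, through Eq. (7), a best approximation $\varphi$ of $f$ in $\mathcal R_{d-1}$.*

Under these hypotheses, Eqs. (5)–(7) and (9) are the continuous-time limit of the EDC update. Every additional bond state goes into the same kernel, and the output is always a renewal message.

Next, consider the infinite $z$-regular tree, $z\ge2$, with uniform coupling $\lambda$ and the same tensor on all edges. Let $\mathbb P$ be the continuous-time steady state reached from the fully infectious configuration. Assume that it is endemic, meaning $\mathbb P(x_i=I)>0$. Define
$$
\operatorname{err}(A)=\sup_H|\mathsf b_A(H)-\mathbb P(H)|,
$$
where $\mathsf b_A$ is the belief and $H$ runs over events for the edge trajectory at the times $\delta\mathbb Z\cap[-1,1]$. Set $\operatorname{err}(A)=\infty$ if the belief is undefined.

**Theorem 2.** *There is $\varepsilon_0>0$, depending only on $z,\alpha,\lambda,\rho$, with the following properties.*

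*(a) For every $d\ge2$, under the hypotheses of Theorem 1, the truncated tensors satisfy $\liminf_{\delta\to0}\operatorname{err}\ge\varepsilon_0$.*

*(b) For fixed projectors of size $d$, the condition $\operatorname{ord}f\ge d-1$ holds on an open dense subset of the pairs $(L_0,L_1)$ satisfying (G).*

*(c) For every $\varepsilon>0$ and all sufficiently large $d$, there is a continuous family of bond dimension $d$ with $\limsup_{\delta\to0}\operatorname{err}<\varepsilon$. It can be chosen to satisfy the hypotheses of Theorem 1 as an incoming family.*

Thus a single EDC step can raise an arbitrarily small error to $\varepsilon_0$ without lowering the bond dimension.

For a continuous family of EDC fixed points satisfying (G), there are two possibilities. Either its limiting error is at least $\varepsilon_0$, or it lies in the nowhere dense set $\operatorname{ord}f\le d-2$. In the second case, arbitrarily small changes of $L_u$ give families that one step sends to limiting error at least $\varepsilon_0$.

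Finally, we give an example with no unverified hypothesis, in which even a single-time marginal is wrong.

**Theorem 3.** *Let $d\ge4$, $\alpha=1$, and $\rho=5$. Take a star with center $i$, two leaves $j,k$ with coupling $8$, and $d$ further leaves with coupling $\lambda'$. Keep the leaf messages, which have bond dimension two, exact. Apply the EDC truncation with bond dimension $d$ to the message $i\to j$. For every $\varepsilon>0$, all sufficiently small $\lambda'>0$, and then all sufficiently small $\delta$, the belief on $(i,j)$ and the true steady state satisfy*
$$
\Big|\mathsf b(x_i=I)-\frac{9037}{19342}\Big|<\varepsilon,\qquad \Big|\mathbb P(x_i=I)-\frac{13}{28}\Big|<\varepsilon .
$$
*The tensor of bond dimension four that ignores the weak leaves gives a value within $\varepsilon$ of $13/28$.*

## V. Discussion

Theorems 2(c) and 3 show that the loss of memory comes from the truncation criterion, since accurate tensors of the same size exist. By Eq. (8), the infidelity per unit time is nevertheless $O(\delta^2)$. A small truncation error is therefore no evidence of accuracy at small time steps.

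The results concern global maximizers of Eq. (3) as $\delta\to0$ at fixed $d$. We do not estimate how small $\delta$ must be, so there is no conflict with the finite-$\delta$ data of Ref. [1]. On regular trees, we have not evaluated $\varepsilon_0$. We also have not excluded accurate fixed points that violate Eq. (4), condition (G), or the order condition.

The proofs suggest weighting the inner product by $\delta^{-1}$ for each jump of $x$ and by $\delta$ for each jump of $u$. Jumps would then have finite density in the norm, as in continuous matrix product states [12]. Whether this modified truncation converges as $d\to\infty$ remains open.

## Appendix A: Excursions and trial tensors

In Appendices A–C, constants may depend on $d$ and the incoming families. For a word $w=y_1\dots y_n$, write $A_w=A_{y_1}\cdots A_{y_n}$.

The fidelity is unchanged by an orthogonal transformation of the index $(x,u)$. We use the four letters $S,I,*,\circ$ defined by
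$$
\begin{aligned}
A_S&=\frac{A(0,0)+qA(0,1)}{\sqrt{1+q^2}},& A_*&=\frac{A(0,1)-qA(0,0)}{\sqrt{1+q^2}},\\
A_I&=\frac{A(1,0)+A(1,1)}{\sqrt2},& A_\circ&=\frac{A(1,1)-A(1,0)}{\sqrt2}.
\end{aligned}\tag{A1}
$$
For $B=\tilde A/\sqrt2$, Eq. (2) gives $B_\circ=0$ and
$$
B_S=\begin{pmatrix}1+\delta K_S&\delta R\\0&0\end{pmatrix},\quad
B_*=\begin{pmatrix}0&\delta\lambda/2\\0&0\end{pmatrix},\quad
B_I=\begin{pmatrix}0&0\\ \delta\rho&1+\delta K_I\end{pmatrix}.\tag{A2}
$$
The zero blocks are exact, and the others have errors $o(\delta)$.

Let $M$ and $N$ be the nonzero diagonal blocks of $B_v$ and $B_e$. Divide $B$ by a scalar $1+\kappa\delta+o(\delta)$ so that the dominant eigenvalue of $M$ is exactly one. From now on, $\ell,r$ denote its eigenvectors, which converge to those of Sec. III. By (G), there is $\gamma>0$ such that
$$
\|M^k-r\ell\|+\|N^k\|=O(\mathrm e^{-\gamma\delta k}).\tag{A3}
$$

Call a word *free* if it does not contain $v$. For free $w$, let $M_w$ be the $(v,v)$ block of $B_vB_w$, so that $M_\emptyset=M$. Let $\mathcal M$ consist of the words
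$$
w_{m,1}=e^m,\qquad w_{m,2}=\begin{cases}e^{m-1}*,&v=I,\\ *\,e^{m-1},&v=S,\end{cases}\qquad m\ge1,
$$
and put $\mathcal M_0=\mathcal M\cup\{\emptyset\}$. On $\mathcal M$ we have $\|M_w\|=O(\delta^2\mathrm e^{-\gamma\delta|w|})$. Any other nonempty free word with $M_w\ne0$ is a concatenation of at least two words from $\mathcal M$, and obeys the product of their bounds. Hence
$$
\sum_{w\in\mathcal M}\|M_w\|^2=O(\delta^3),\qquad \sum_{\text{free }w\notin\mathcal M_0}\|M_w\|^2=O(\delta^6).\tag{A4}
$$

To numbers $(a_w)_{w\in\mathcal M}$ we associate the *step function* whose $j$th component equals $\delta^{-2}a_{w_{m,j}}$ on $((m-1)\delta,m\delta]$. Its squared norm is $\delta^{-3}\sum|a_w|^2$. By Eq. (A2) and dominated convergence, the step function of $\ell M_wr$ tends to $f$ in $L^2$.

Given $\varphi\in\mathcal R_{d-1}$, build a trial tensor with the block pattern (A2). Its diagonal blocks are $1$ for $v$ and $1+\delta K$ for $e$. Its off-diagonal blocks are $\delta$ times the vectors in Eq. (7), with index $2$ assigned to the letter $*$. Pad it with zeros if necessary.

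The overlap matrix of this tensor with $B$ has nonzero rows only in the sectors $(v,v)$ and $(e,e)$. These sectors are coupled by blocks of size $O(\delta^2)$. Without the coupling, the dominant eigenvalue is one and the gap is of order $\delta$. Second-order perturbation theory sums over single excursions and gives the dominant eigenvalue $1+\delta^3\langle\varphi,f\rangle+o(\delta^3)$, which lies in $\mathbb F$. The same calculation applies to the two norms, so
$$
\nu(B)=1+\delta^3\|f\|^2+o(\delta^3),\qquad \sup F^2\ge1-\delta^3\mathcal E_{d-1}+o(\delta^3).\tag{A5}
$$

We also need a standard fact of rational approximation [11]:
$$
\varphi\in\mathcal R_{n-1},\ \varphi\ne f\quad\Longrightarrow\quad\mathcal E_n<\|f-\varphi\|^2.\tag{A6}
$$
Indeed, some component of $f-\varphi$ has a nonzero Laplace transform at some $a>0$. Adding a suitable small multiple of $\mathrm e^{-a\tau}$ to that component of $\varphi$ lowers the error. In particular, $\mathcal E_{d-1}<\|f\|^2$.

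## Appendix B: The maximizer at leading order

*a. Normal form.* Bring $A$ to block-triangular form with irreducible diagonal blocks. One block has the same $\mu$ and no larger $\nu$. For this block, the map $X\mapsto\sum_yA_yXA_y^\dagger$ has a positive semidefinite Perron eigenvector. Its range is invariant, so it is positive definite. After scaling and a change of basis, we obtain the canonical form $\sum_yA_yA_y^\dagger=1$ [13].

Canonical tensors of each dimension form a compact set, on which $\mu$ is upper semicontinuous. Thus maximizers exist. Let $A$ now denote this canonical block of a maximizer, with dimension $d'\le d$.

For every row vector $x$ and every set $\mathcal W$ of words, none a prefix of another, the canonical form gives
$$
\sum_{w\in\mathcal W}\|xA_w\|^2\le\|x\|^2.\tag{B1}
$$
Equations (A5) and (A6) imply $\mu=\mu(A)\ge1$ for small $\delta$. After multiplying $A$ by a scalar of modulus one, there is $Y\ne0$ with $\mu Y=\sum_yB_yYA_y^\dagger$.

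*b. Renewal equation.* Iterate this equation until the first letter $v$ appears. The remainder tends to zero by Cauchy–Schwarz, Eq. (B1), and $\sum_{\text{free }w}\|B_w\|^2<\infty$. Let $Z$ be the block of $B_vY$ in the rows $v$, its only nonzero block. It follows that $Z\neq0$ and
$$
Z=\sum_{\text{free }w}\mu^{-|w|-1}M_wZA_{wv}^\dagger.\tag{B2}
$$
Write $Z=r\xi+Z_\perp$ with $\xi=\ell Z$. Iterating the term $w=\emptyset$ gives
$$
Z_\perp=\sum_{k\ge0}\ \sum_{\text{free }w\ne\emptyset}\mu^{-k-|w|-1}(M^k-r\ell)M_wZA_{v^kwv}^\dagger.\tag{B3}
$$
The words $v^kwv$ are prefix-free. Cauchy–Schwarz with Eqs. (A3), (A4), and (B1) yields $\|Z_\perp\|=O(\delta)\|Z\|$. We may therefore normalize $\|\xi\|=1$.

*c. Upper bound on the fidelity.* Define
$$
a_w=\xi A_{wv}\xi^\dagger,\qquad s^2=\sum_{\text{free }w\ne\emptyset}\|\xi A_{wv}\|^2 .
$$
Multiplying Eq. (B2) by $\mu\ell$ on the left and $\xi^\dagger$ on the right gives
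$$
\mu=\bar a_\emptyset+\sum_{w\in\mathcal M}\mu^{-|w|}(\ell M_wr)\bar a_w+O(\delta^{5/2}s).\tag{B4}
$$
By Eq. (B1), $|a_\emptyset|\le1-s^2/2$. Hence $1\le\mu\le1-s^2/2+O(\delta^{3/2}s)$. Consequently,
$$
s=O(\delta^{3/2}),\qquad \mu,\ a_\emptyset=1+O(\delta^3),\qquad \|\xi A_y-\mathbf 1_{y=v}\,\xi\|=O(\delta^{3/2}).\tag{B5}
$$
Let $\varphi^\delta$ be the step function of $a_w$. Since $\delta^3\|\varphi^\delta\|^2\le s^2$, it is bounded in $L^2$. Equation (B4) now gives
$$
\mu\le1+\delta^3\big(\operatorname{Re}\langle\varphi^\delta,f\rangle-\tfrac12\|\varphi^\delta\|^2\big)+o(\delta^3),
$$
and therefore
$$
F(A)^2\le1-\delta^3\|f-\varphi^\delta\|^2+o(\delta^3).\tag{B6}
$$

*d. Counting slow modes.* Pass to a subsequence along which $A$ and $\xi$ converge and $\varphi^\delta$ has a weak limit $\varphi$. Arrange also that, for each eigenvalue $\zeta_k$ of $A_e$, the ratio $(\zeta_k-1)/\delta$ either converges to some $\kappa_k$ or diverges in modulus. Call eigenvalues of the first kind *slow*, and let $n$ be their number.

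Let $\mathsf T$ be translation by $\delta$. By Cayley–Hamilton, $\prod_k(\mathsf T-\zeta_k)\varphi^\delta=0$. Divide the slow factors by $\delta$ and the others by $1-\zeta_k$. On smooth test functions, the transposed factors converge to $-\partial_\tau-\kappa_k$ and to the identity, respectively. Thus $\prod_{\rm slow}(\partial_\tau-\kappa_k)\varphi=0$, and $\operatorname{ord}\varphi\le n$.

The limit of $A_e$ is a contraction that annihilates $\xi$, so $n\le d'-1$. Hence $\varphi\in\mathcal R_{d-1}$. Equations (A5) and (B6), with weak lower semicontinuity of the norm, show that $\varphi$ is a best approximation and prove Eq. (8).

If $\operatorname{ord}\varphi\le d-2$, then $\varphi\ne f$ by hypothesis, and Eq. (A6) contradicts optimality. Therefore
$$
\operatorname{ord}\varphi=n=d-1,\qquad d'=d.
$$
In particular, the irreducible block is the whole maximizer.

A contraction has no nontrivial Jordan block at one, and its fixed space is orthogonal to its kernel. With $P=\xi^\dagger\xi$, it follows that $A_e\to1-P$. The canonical form then forces $A_v\to P$ and $A_*,A_\circ\to0$.

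## Appendix C: The limiting generator

To finish Theorem 1, we must determine the tensor up to $o(\delta)$.

*a. Block form.* Let $W$ be the invariant row space of $A_e$ for its slow eigenvalues. It converges to $\xi^\perp$. In an orthonormal Schur basis, the restriction $T$ is a triangular contraction with diagonal $1+O(\delta)$. The positive semidefinite matrix $2-T-T^\dagger$ has diagonal $O(\delta)$, so all its entries are $O(\delta)$. Along a subsequence, $T=1+\delta K+o(\delta)$. By Eq. (B1), $A_y$ is $O(\delta^{1/2})$ on $W$ for $y\ne e$.

Write all matrices in blocks with respect to $\mathbb F\xi\oplus W$. Along a further subsequence, the following limits exist:
$$
\begin{aligned}
v=I:&\quad \delta^{-3/2}A_e^{\xi W}\to b,&&\delta^{-1/2}A_v^{W\xi}\to c_1,&&\delta^{-1/2}A_*^{W\xi}\to c_2,\\
v=S:&\quad \delta^{-3/2}A_e^{\xi W}\to b_1,&&\delta^{-3/2}A_*^{\xi W}\to b_2,&&\delta^{-1/2}A_v^{W\xi}\to c.
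\end{aligned}\tag{C1}
$$
Then $\varphi^\delta$ converges locally uniformly on $(0,\infty)$ to the expression (7), which therefore equals $\varphi$.

Since $\varphi\in L^2$ has order $d-1$, all eigenvalues of $K$ have negative real part. For the same reason, the rows $b\,\mathrm e^{\tau K}$, or $b_j\mathrm e^{\tau K}$, span $\mathbb F^{d-1}$. After decreasing $\gamma$, we have
$$
\|A_e^m\|=O(\mathrm e^{-\gamma\delta m}),\qquad |a_w|=O(\delta^{3/2}\mathrm e^{-\gamma\delta|w|})\quad(w\in\mathcal M).\tag{C2}
$$

*b. A sharper renewal equation.* Put
$$
\eta^2=1-\sum_{w\in\mathcal M_0}|a_w|^2,\qquad \Phi(\zeta)=\sum_{w\in\mathcal M_0}\zeta^{-|w|-1}(\ell M_wr)\bar a_w .
$$
We know that $0\le\eta^2=O(\delta^3)$, and we will show that $\eta=O(\delta^{5/2})$. For $\zeta=1+O(\delta^3)$, the preceding bounds give $\Phi'(\zeta)=-1+o(1)$.

Since $\|(1-P)A_v\|\to0$, induction using Eq. (B5) gives $\|\xi A_v^k(1-P)\|=O(\delta^{3/2})$, uniformly in $k$. Hence $\sum_{\text{free }w\neq\emptyset}\|\xi A_{v^kwv}\|^2=O(\delta^3)$. Equation (B3) then yields $\|Z_\perp\xi^\dagger\|=O(\delta^2)$.

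In the derivation of Eq. (B4), split $\xi A_{wv}$ into $a_w\xi$ and its orthogonal part. By Eq. (B1), the orthogonal parts for $w\in\mathcal M_0$ and the full vectors for the other free words have total squared norm at most $\eta^2$. We obtain
$$
\Phi(\mu)=1+O(\delta^5+\delta^{5/2}\eta).\tag{C3}
$$

*c. A competitor.* Let $\chi=A_v\xi^\dagger$ and $\Omega=\chi\xi/a_\emptyset$. Define a tensor of bond dimension $d$ by
$$
A'_v=\chi\xi,\quad A'_e=A_e,\quad A'_\circ=0,\quad A'_*=\begin{cases}A_*\Omega,&v=I,\\ \Omega A_*,&v=S.\end{cases}
$$
Its amplitudes $a'_w=\xi A'_w\chi$ agree with $a_w$ on $\mathcal M_0$. Every other nonzero amplitude factors into at least two amplitudes from $\mathcal M$, up to powers of $a_\emptyset$. These other amplitudes have total squared modulus $O(\delta^6)$.

In the map $X\mapsto\sum_yA'_yXA_y'^\dagger$, the letter $v$ contributes a term of rank one. By Eq. (C2) and the factorization, the other letters give a map whose spectral radius lies below one by at least a constant times $\delta$. Thus $\nu(A')$ is the positive root of
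$$
\sum_{\text{free }w}|a'_w|^2\zeta^{-|w|-1}=1 .
$$
The left side equals $1-\eta^2+O(\delta^6)$ at $\zeta=1$. Its derivative is $-1+o(1)$ for $\zeta=1+O(\delta^3)$. Hence
$$
\nu(A')=1-(1+o(1))\eta^2+O(\delta^6).\tag{C4}
$$

For the overlap, consider
$$
\mathsf M(\zeta)=\sum_{\text{free }w}\zeta^{-|w|-1}\bar a'_wM_w=\zeta^{-1}\bar a_\emptyset M+O(\delta^3).
$$
Suppose that $\mathsf M(\zeta)x=x\ne0$, and regard $x$ as a column in block $v$. Direct substitution shows that $\sum_{\text{free }w}\zeta^{-|w|-1}B_wx(A'_w\chi)^\dagger$ is an eigenvector of the overlap map with eigenvalue $\zeta$.

The reduced resolvent of $M$ at one is $O(1/\delta)$. Therefore $\mathsf M(\zeta)$ has an analytic eigenvalue $\Phi(\zeta)+O(\delta^5)$. By Rouché's theorem, this eigenvalue equals one at a unique point $\mu'=1+O(\delta^3)$, which lies in $\mathbb F$. Equation (C3) gives $\mu'=\mu+O(\delta^5+\delta^{5/2}\eta)$.

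Optimality of $A$ requires $|\mu'|^2/\nu(A')\le\mu^2$. With Eq. (C4), this means $\eta^2=O(\delta^5+\delta^{5/2}\eta)$. Thus $\eta=O(\delta^{5/2})$.

*d. The remaining blocks.* Let $\mathcal O=\{e^m:m\ge1\}$ if $v=I$, and $\mathcal O=\mathcal M$ if $v=S$. Apply the spanning property from step a to words with $1\le\delta|w|\le2$. For every matrix $X$ with $\|X\|\le1$, it gives
$$
\|X|_W\|\le O(\delta^{-1})\Big(\sum_{w\in\mathcal O}\|\xi A_wX\|^2\Big)^{1/2}+O(\delta^2).
$$
Take $X=A_v(1-P)$ and $X=A_\circ$. Also take $X=A_*A_e$ if $v=I$, and $X=A_*$ if $v=S$. In each case, Eq. (B1) bounds the sum by $\eta^2$, so $X|_W=O(\delta^{3/2})$. Likewise $\|\xi X\|\le\eta$, except for $X=A_*$.

It follows that $A_y^{WW}=O(\delta^{3/2})$ for $y\ne e$. The off-diagonal blocks not listed in Eq. (C1) satisfy $A_y^{W\xi}=O(\delta^{3/2})$ and $A_y^{\xi W}=O(\delta^{5/2})$. By Eq. (B5), $A_y^{\xi\xi}=\mathbf 1_{y=v}+O(\delta^{3/2})$.

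Multiply the basis vectors of $W$ by $\delta^{1/2}$. The blocks in Eq. (C1) become $\delta$ times their limits, and all errors become $o(\delta)$. Inverting Eq. (A1) and multiplying by $\sqrt2(1+\kappa\delta)$ gives Eqs. (4) and (9). This proves Theorem 1. ∎

## Appendix D: The error on regular trees

*a. The true process is not a renewal process.* Fix $v\in\{S,I\}$ and a small $t>0$. Let $O$ be the event $x_i(0)=x_j(0)=v$. We specify two past events $U_1,U_2$ and two future events $V_1,V_2$. Each prescribes $x_i$, in chronological order, at the consecutive multiples of $t$ immediately before or after zero.

| $v$ | $U_1$ | $U_2$ | $V_1$ | $V_2$ |
|---|---|---|---|---|
| $S$ | no condition | $S,I$ | no condition | $I$ |
| $I$ | $S$ | $S,I,S$ | no condition | $S,I$ |

Put $m_n=\mathbb E[h_i^n;\,x_i=S,\ x_j=v]$. All rates are bounded, so each additional jump of $i$ or a neighbor costs a factor $O(t)$. Up to relative errors $O(t)$, the matrix $\Gamma_{ab}=\mathbb P(U_a\cap O\cap V_b)$ is
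$$
\begin{pmatrix}m_0&tm_1\\ \rho t^2m_1&\rho t^3m_2\end{pmatrix}\quad(v=S),\qquad
\begin{pmatrix}tm_1&\rho t^3m_2\\ \rho t^3m_2&\rho^2t^5m_3\end{pmatrix}\quad(v=I).
$$

In the endemic state, every pattern on $\{i\}\cup\partial i$ has positive probability, because it can be reached whenever $i$ is infectious. Thus $h_i$ is not constant on $\{x_i=S,x_j=v\}$, and it is positive there if $v=I$. Strict Cauchy–Schwarz gives $m_0m_2>m_1^2$ and $m_1m_3>m_2^2$, respectively. Fix $t<1/4$ so that both determinants are positive, and set $\varepsilon_0=\frac16\min_v\det\Gamma$.

*b. Proof of (a).* Suppose that $\operatorname{err}\le\varepsilon<\varepsilon_0$ along a sequence $\delta\to0$. By Theorem 1, along a subsequence the normalized matrix $\hat E=E(v,v)$ converges to the rank-one projector $\Pi_v\otimes\Pi_v$. Divide the characteristic polynomial of $\hat E$ by the linear factor of its eigenvalue near one, and call the quotient $p$. Then $p(\hat E)$ has rank one, and $p(\zeta)\to\zeta^{d^2-1}$ coefficientwise.

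Let $\Gamma^{(k)}_{ab}$ be the belief of $U_a$, followed by $k$ symbols $(v,v)$, followed by $V_b$, with times rounded to the grid. It has the form $y_a\hat E^kx_b$ with $y_a,x_b$ independent of $k$. For $k<d^2$, its modulus is at most $1+\varepsilon$.

Therefore $\Gamma^{(d^2-1)}$ differs by $o(1)$ from the singular matrix $(y_ap(\hat E)x_b)$. Its entries are also within $\varepsilon+o(1)$ of those of $\Gamma$. This gives $\det\Gamma\le4\varepsilon+2\varepsilon^2<6\varepsilon_0$, a contradiction.

*c. Proof of (b).* Put $G_S=L_0-\lambda\Pi_1$ and $G_I=L_1$. By (G), $G_v$ has a unique rightmost eigenvalue. Let $\ell_1,r_1$ be its eigenvectors, with $\ell_1r_1=1$. Up to a nonzero exponential factor,
$$
f_2(\tau)=(\ell_1\mathrm e^{\tau G_e}r_1)^{z-1}.
$$
Perturb $G_e$ so that its eigenvalues are simple and different multisets of $z-1$ eigenvalues have different sums. Let $J_a$ be its spectral projectors.

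Replacing $G_e$ by $XG_eX^{-1}$ makes the coefficient of the $a$th exponential equal to $\ell_1XJ_aX^{-1}r_1$. This rational function of $X$ is not identically zero, since it equals one for a suitable complex $X$. All coefficients are therefore nonzero for some $X$ over $\mathbb F$ arbitrarily close to the identity. Then $f_2$ contains at least $d$ distinct exponentials, which proves density.

The order is the rank of the block Hankel matrix of derivatives of $f$ at zero. It is thus lower semicontinuous, which proves openness.

*d. Proof of (c).* Cut each side of the edge at depth $n$, and hold all vertices beyond the cut infectious. In the graphical representation [14], a vertex is then infectious exactly when a backward infection path reaches the cut or a spontaneous infection. As $n\to\infty$, these stationary processes decrease to $\mathbb P$.

The edge trajectory on $[-1,1]$ depends only on its initial state, its own clocks, and the neighbors' states at finitely many clock times. It therefore agrees with the limiting trajectory for all large $n$, almost surely. This gives convergence in total variation.

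Fix a large $n$. Let $L_u$ be the generator on one side with the parent held at $u$, and let $\Pi_x$ indicate the state of the root. The belief of $A(x,u)=\Pi_x(1+\delta L_u)$ is the edge law of a stationary chain with transition matrix $\mathrm e^{\delta\mathcal Q}+O(\delta^2)$. Here $\mathcal Q$ is the irreducible generator on the cut tree. This belief is within $O(\delta)$ of the sampled process in total variation.

To reach any larger bond dimension, append decoupled states with a sufficiently large decay rate. By Perron–Frobenius, $G_S$ and $G_I$ each have a unique rightmost eigenvalue. An arbitrarily small perturbation of $L_u$ thus ensures (G) and, by (b), the order condition.

A perturbation of size $\sigma$ changes the normalized one-step matrix by $O(\sigma\delta)$ and its dominant eigenvectors by $O(\sigma)$. Telescoping over $2/\delta$ steps, it changes the belief by $O(\sigma)$ in total variation. Choosing $n$ large and then $\sigma$ small proves (c). ∎

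## Appendix E: The star graph

*a. The hypotheses hold.* The rightmost eigenvalue of $K_I$ is $-\rho=-5$, and it is simple. The spectrum of $K_S$ lies strictly to the left of $-\alpha-\lambda/2=-5$. Thus (G) holds with $v=I$ and $\kappa=-5$.

A leaf with coupling $a$ contributes to $f_2$ the factor
$$
g_a(\tau)=(1-p_a,\ p_a)\exp\left[\tau\begin{pmatrix}-\alpha&\alpha\\ \rho&-\rho-a\end{pmatrix}\right]\begin{pmatrix}1\\1\end{pmatrix},\qquad p_a=\frac{\alpha+a}{\alpha+a+\rho}.
$$
Its decay rates are the roots of $\omega^2-(\alpha+\rho+a)\omega+\alpha a$. At $\omega=-g_a'(0)=ap_a$, this polynomial equals $a^2(p_a^2-1)<0$. Hence $g_a$ is a positive combination of two distinct exponentials. It follows that $f_2=20\,g_8\,g_{\lambda'}^d$ has order at least $d+2$, and Theorem 1 applies.

Let $f^0\in\mathcal R_2$ be the kernel without the weak leaves. By dominated convergence, $f\to f^0$ in $L^2$ as $\lambda'\to0$. Every best approximation satisfies $\|\varphi-f^0\|\le2\|f-f^0\|$, so it also tends to $f^0$.

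*b. Continuity of the belief.* Let $\Lambda_x$ be the generator of leaf $j$ when $x_i=x$, and let $D=\operatorname{diag}(0,1)$. Along a subsequence from Theorem 1, the transfer matrix of the belief is $1+\delta\mathcal Q+o(\delta)$. By Eq. (9), the block $x_i=S$ of $\mathcal Q$ has spectrum in $\operatorname{Re}\zeta<-1$. Eliminating this block from $\zeta-\mathcal Q$ leaves
$$
H(\zeta)=\zeta+5-\Lambda_1-\int_0^\infty\mathrm e^{-(\zeta+1)\tau}\,\mathrm e^{\tau(\Lambda_0-8D)}\big[\varphi_1(\tau)+\varphi_2(\tau)(2D-1)\big]\,d\tau .
$$
On $\operatorname{Re}\zeta\ge-\frac12$, both $H$ and $H'$ depend continuously on $\varphi\in L^2$, uniformly in $\zeta$.

For $\varphi=f^0$, this is the Schur complement for an irreducible Markov chain with six states. The chain follows SIS dynamics on the path $j,i,k$, except that $x_k$ is forgotten while $i$ is infectious. At each recovery of $i$, it is redrawn and equals $I$ with probability $9/14$.

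By Rouché's theorem, for $\varphi$ near $f^0$ the rightmost zero of $\det H$ is simple and near zero. If $y,x$ are the left and right null vectors there, the limiting belief of $x_i=I$ is $yx/(yH'x)$. It therefore tends to the stationary probability in the six-state chain as $\lambda'\to0$.

*c. Stationary probabilities.* Substitution in the balance equations verifies the following unnormalized stationary weights of that chain.

| $(x_i,x_j,x_k)$ | $SSS$ | $SSI$ | $SIS$ | $SII$ | $IS\,\cdot$ | $II\,\cdot$ |
|---|---|---|---|---|---|---|
| weight | 80625 | 17245 | 16505 | 9285 | 40950 | 67494 |

The probability of $x_i=I$ is $108444/232104=9037/19342$.

As $\lambda'\to0$, the true steady state on $j,i,k$ tends to that of the three-vertex path. For $0,1,2$ infectious leaves, its weights are $(550,230,60)$ when $x_i=S$ and $(100,350,278)$ when $x_i=I$. The probability of $x_i=I$ is $728/1568=13/28$. Finally, Eq. (2) represents the exact message $i\to j$ of this path with bond dimension four. This proves Theorem 3. ∎
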